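# Causal discovery in variances with unknown observation channels: generic identifiability under analytic smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal scale-mixture model for variances is identified by taking logarithms, which turns multiplicative noise into additive noise. This works only if the causal mechanism is linear on the logarithmic scale. In this paper, each component of a latent Structural Vector AutoRegressive model (SVAR) is observed through its own unknown memoryless channel, which may be nonlinear, noisy and non-invertible. We prove that the observations determine the lag order, the contemporaneous and lagged causal strengths, and the innovation distributions, up to the scale of each latent variable. One bit per variable and time instant is enough.

The result holds among models with an acyclic contemporaneous structure, no isolated variable, informative channels, and independent non-Gaussian innovations with an exponential moment. Either the innovations or the channels must satisfy an analyticity condition. We also impose two conditions that hold generically: non-resonance of the autoregressive roots and faithfulness of the channels. The result follows from an identifiability theorem for linear state-space models. It implies that Bayesian causal discovery is consistent for prior-almost every model in the class.

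## 1 Introduction

In financial markets and brain recordings, one signal often influences how strongly another fluctuates. Chen, Zhang and Chan [2] modeled this by $z_{i,t}=u_{i,t}e^{y_{i,t}}$, where $u_t$ is white noise and the log-volatility $y_t$ follows a non-Gaussian SVAR. They showed that the contemporaneous and lagged causal relations are identifiable. Their argument starts from the identity $\log|z_{i,t}|=y_{i,t}+\log|u_{i,t}|$.

However, we rarely know the scale on which variances interact. It could be the logarithm, another transformation, or a different one for each variable. The noise need not be multiplicative, and the record may contain only counts, ratings, or an indicator of a large movement. In general no transformation of such data gives the latent variable plus independent noise. It is then unclear whether the discovered graph belongs to the system or to the analyst's choice of scale.

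We show that, for generic models, the observation mechanism need not be known. Our contributions are as follows.

First, a linear state-space process is identifiable, up to scaling, from unknown noisy channels that each read one of its outputs (Theorem 3.1). The innovation law is unknown and the channels need not be invertible in any sense. We require an exponential moment, an analyticity condition, coupled modes, informative channels and two genericity conditions, on both of the models being compared.

Second, for acyclic non-Gaussian SVARs under these conditions, the whole causal graph is identifiable (Theorem 3.2), even from binary data. Without temporal dependence this is impossible (Section 5.2).

The proof treats an observation in the distant past as a small perturbation of the present state. Moments at widely separated times reveal the effects of such perturbations at every order, but each effect comes with an unknown factor. A channel cannot respond to a perturbation that leaves its own input unchanged. This fact turns out to determine all the factors.

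## 2 Related work

Non-Gaussianity identifies linear acyclic models [16] and SVARs [11] when the variables are observed. Zhang and Hyvärinen [19] treated linear state-space models with additive observation noise, and [2] builds on that result. Hirayama and Hyvärinen [8] placed a structural equation model on log-energies, with a prescribed measure of energy.

Unknown nonlinear distortions appear in the post-nonlinear causal model [18] and in blind inversion of Wiener systems [17]. There the distortion is invertible and no noise follows it. Gassiat, Le Corff and Lehéricy [6] and Hälvä et al. [7] allow noise of unknown law and much more general latent dynamics than ours. Their noise is additive, and the signal must have light tails.

Non-additive noise is considered by Hu and Schennach [9], and in causal representation learning by Fu et al. [5]. These works assume that conditional distributions of the measurements define injective operators. For a finite window of binary observations such an operator has finite rank, so the assumption fails for a continuous latent state. Work on discrete observations, such as [10, 12], uses Gaussian latent variables. To our knowledge, no earlier result identifies a latent SVAR when the innovation law is unknown and the channels are unknown, noisy and non-invertible.

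We use three established ideas. Appell polynomials are a standard tool for functions of linear processes [1]. Recovering matrices up to similarity from the weights of words goes back to Schützenberger [15]. Cross-multiplying transforms to eliminate an unknown factor is used in [6]. The main new step is the calibration argument of Section 4.2.

## 3 Causal model with unknown observation channels

The observed vector $z_t\in\mathbb R^m$ is generated by

$$z_{i,t}=g_i(\mu_i+y_{i,t},\,u_t). \tag{1}$$

The measurable functions $g_i$ and the means $\mu_i$ are unknown. The $u_t$ are i.i.d. with an unknown law and are independent of the process $y$. The same $u_t$ enters every channel, so the channel noises may be dependent. The centered latent process follows

$$y_t=A_0y_t+\sum_{\tau=1}^L B_\tau y_{t-\tau}+\epsilon_t,\qquad L\ge1. \tag{2}$$

We first study the more general model

$$X_t=\Phi X_{t-1}+e_t,\qquad y_t=CX_t,\qquad X_t\in\mathbb R^d. \tag{3}$$

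Model (2) has this form with $X_t=(y_t,\dots,y_{t-L+1})$ and $d=mL$. We omit the time index when all variables refer to the same instant. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Phi$, with multiplicity. We use multi-indices $\alpha\in\mathbb N_0^d$ and write $1_a$ for the $a$th unit multi-index.

$\mathcal A_1$ The $e_t$ are i.i.d. and centered, with $\mathbb E e^{\delta|e_t|}<\infty$ for some $\delta>0$. We have $\rho=\max_a|\lambda_a|<1$, the process $X$ is stationary, and each $y_i$ has positive variance.

$\mathcal A_2$ (Non-resonance.) The numbers $\lambda^\alpha=\prod_a\lambda_a^{\alpha_a}$, $\alpha\in\mathbb N_0^d$, are pairwise distinct.

In particular, the eigenvalues are distinct and nonzero. Choose complex eigenvectors $v_a$ and write

$$X=\sum_a x_av_a,\qquad y_i=\sum_a c_{ia}x_a,\qquad c_i=(c_{ia})_a,\qquad J_i=\{a:c_{ia}\ne0\}.$$

We call the $x_a$ the *modes*.

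$\mathcal A_3$ (Coupled modes.) For every $a$:

1. $a\in J_i$ for some $i$, and $\mathbb E[y_jx_a]\neq0$ for some $j$;
2. either $a\in J_i$ for some $i$ with $|J_i|\ge2$, or $\mathbb E[y_jx_a]\ne0$ for some $j$ with $a\notin J_j$.

The first part says that every mode appears in the autocovariance of $y$. The second excludes an isolated first-order autoregression.

For each channel, fix a family of bounded real measurable *tests* $\chi$. By default it contains all such functions. The *response* of channel $i$ to $\chi$ is

$$b(y)=\mathbb E\,\chi\big(g_i(\mu_i+y,u_t)\big).$$

$\mathcal A_4$ (Analyticity.) At least one of the following holds.

- (a) For some $k$, the characteristic function of $\sum_{l<k}\Phi^le_l$ is $O(e^{-\delta|\theta|})$ for some $\delta>0$.
- (b) Every response extends to a bounded holomorphic function on a strip around the real axis.

Define the Appell polynomials $Q_\beta$ by

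$$\frac{e^{\xi\cdot x}}{\mathbb E e^{\xi\cdot x}}=\sum_\beta Q_\beta(X)\,\xi^\beta .$$

For a response $b$ of channel $i$, put

$$r_\beta(s)=\mathbb E[b(y_i+s)Q_\beta(X)],\qquad R_k(\xi)=\sum_\beta r^{(k)}_\beta(0)\,\xi^\beta .$$

The functions $r_\beta$ are real analytic (Lemma 4.1). Define a linear map $T=T(b)$ from polynomials to formal power series, and its entries $T_{\beta\alpha}$, by

$$TF=\sum_{k\ge0}\frac1{k!}R_k(\xi)\,(c_i\cdot\nabla)^kF(\xi),\qquad T\xi^\alpha=\sum_\beta T_{\beta\alpha}\xi^\beta. \tag{4}$$

The same formulas apply to $b(y)=e^{\mathrm iwy}$. The *spectrum* of a bounded function is the support of its distributional Fourier transform.

$\mathcal A_5$ Every channel has the following two properties.

- It is *informative*: the union of the spectra of its responses has a finite accumulation point.
- It is *faithful*: an entry $T_{\beta\alpha}$ that vanishes for all its responses also vanishes for $e^{\mathrm iwy}$, for every real $w$.

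Faithfulness excludes accidental zeros, as it does elsewhere in causal discovery.

**Theorem 3.1** *Suppose that two models of the form (1), (3) satisfy $\mathcal A_1$–$\mathcal A_5$ for the same tests and give the same law to the process $z$. Then they have the same state dimension and eigenvalues. There is an invertible real matrix $D=\mathrm{diag}(D_1,\dots,D_m)$ such that the processes $\tilde y$ and $Dy$ have the same law. For every test of channel $i$, $\tilde b(D_iy)=b(y)$ for almost every $y$.*

Call a model (1), (2) *regular* if:

- $A_0$ is acyclic;
- the components of $\epsilon_t$ are independent with positive variances, and at most one is Gaussian;
- its stacked form satisfies $\mathcal A_1$, $\mathcal A_2$, $\mathcal A_4$ and $\mathcal A_5$;
- when $L=1$, each $y_i$ is correlated with some other $y_j$ at some lead or lag.

**Theorem 3.2** *If two models, regular for the same tests, give the same law to $z$, then $\tilde L=L$ and, for an invertible diagonal $D$,*

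$$\tilde A_0=DA_0D^{-1},\qquad \tilde B_\tau=DB_\tau D^{-1},\qquad \tilde\epsilon_t\overset{d}{=}D\epsilon_t .$$

*In particular, their contemporaneous and lagged causal graphs coincide.*

The matrix $D$ is unavoidable, since a channel can absorb the scale of its input. If, for each channel, some test has a nondecreasing, nonconstant response in both models, then all $D_i>0$. The standardized causal strengths are then unique, including their signs.

The following proposition, proved in Appendix B, shows when the assumptions hold.

**Proposition 3.1**

1. *Fix a graph for (2) that has an acyclic contemporaneous part and contains all self-lags $1,\dots,L$. Then $\mathcal A_2$ holds for Lebesgue-almost all coefficients.*
2. *Model (2) satisfies $\mathcal A_4$(a) if the components of $\epsilon_t$ are independent and have exponentially decaying characteristic functions.*
3. *A channel is informative if some response has a limit at $+\infty$ and is not almost everywhere constant.*
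4. *Under $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_4$, an informative channel is faithful for all but countably many values of $\mu_i$.*
5. *Under $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_4$(a), with the default tests, a channel that maps distinct input densities to distinct output laws is informative and faithful for every $\mu_i$.*

## 4 Parameter learning and causal discovery

This section proves the two theorems by recovering the parameters in stages. Tildes refer to the second model.

For channel $i$, define a complex measure $\nu_\beta$ by $\int f\,d\nu_\beta=\mathbb E[f(y_i)Q_\beta(X)]$. By $\mathcal A_1$, $X$ has an exponential moment, so

$$\hat\nu_\beta(w)=\mathbb E[e^{\mathrm iwy_i}Q_\beta(X)]$$

is analytic on the real line. We use the following classical fact.

**(W)** If $b$ is real, bounded and measurable, $\nu$ is a finite complex measure, and $\int b(s+y)\nu(dy)=0$ for all $s$, then $\hat\nu$ vanishes on the spectrum of $b$.

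This is [14, Theorem 9.3], applied after convolving $\nu$ with a Gaussian density.

### 4.1 Recovery of the eigenvalues and loadings

Let $Pf(X)=\mathbb E[f(X_1)\mid X_0=X]$. We regard a response of channel $i$ as the function $b(y_i)$ of the state. The next lemma is proved in Appendix A.

**Lemma 4.1** *The functions $r_\beta$ are real analytic on $\mathbb R$. For every response $b$ and all $\beta,N$, there is $K$ such that, for all $X$ and all large $n$,*

$$\Big|P^n(bQ_\beta)(X)-\sum_{|\alpha|<N}\lambda^{n\alpha}\,T_{\beta\alpha}(b)\,Q_\alpha(X)\Big|\le K\rho^{nN}(1+|X|)^K. \tag{5}$$

Setting $\xi=0$ in (4) gives

$$T_{0\gamma}=c_i^\gamma\, r_0^{(|\gamma|)}(0). \tag{6}$$

**Lemma 4.2** *Each of the following entries is nonzero for some response of channel $i$:*

- *(i) $T_{0\gamma}$, when $\gamma$ is supported in $J_i$;*
- *(ii) $T_{\alpha,\alpha+1_a}$, when $a\in J_i$;*
- *(iii) $T_{\alpha+1_a,\alpha}$, when $\mathbb E[y_ix_a]\ne0$.*

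*Proof.* By faithfulness it suffices to consider $b(y)=e^{\mathrm iwy}$. For this function, $R_k=(\mathrm iw)^k\sum_\beta\hat\nu_\beta(w)\xi^\beta$. Part (i) follows from (6). The derivative of (4) in $w$ at zero, divided by $\mathrm i$, is

$$F\longmapsto c_i\cdot\nabla F+F\sum_\beta\mathbb E[y_iQ_\beta]\,\xi^\beta .$$

Its entries in positions (ii) and (iii) are $(\alpha_a+1)c_{ia}$ and $\mathbb E[y_ix_a]$. ∎

Apply tests $\chi_0,\dots,\chi_k$, of any channels, at times separated by gaps $n_1,\dots,n_k\ge1$. The $u_t$ are independent, so the expected product is

$$\mathbb E\big[b_0\,P^{n_1}\big(b_1P^{n_2}(\cdots P^{n_k}b_k)\big)\big]. \tag{7}$$

Only one channel is read at each instant. Dependence between the channel noises therefore plays no role.

Let $n_k\to\infty$ with the other gaps fixed. By (5), expression (7) has an asymptotic expansion in the sequences $(\lambda^\alpha)^{n_k}$. Such an expansion is unique. Indeed, if a finite sum $\sum_ja_j\theta_j^n$ with distinct $\theta_j$ is $O(q^n)$, inverting a Vandermonde matrix shows that $a_j=0$ whenever $|\theta_j|>q$.

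By $\mathcal A_2$, the coefficient of $(\lambda^{\alpha_k})^{n_k}$ is obtained by replacing $P^{n_k}b_k$ with $T_{0\alpha_k}(b_k)Q_{\alpha_k}$. Repeat the expansion in $n_{k-1},\dots,n_1$. The coefficient attached to $(\lambda^{\alpha_1},\dots,\lambda^{\alpha_k})$ is

$$T_{\alpha_10}(b_0)\,T_{\alpha_2\alpha_1}(b_1)\cdots T_{0\alpha_k}(b_k). \tag{8}$$

We call (8) the *weight* of the path $0\to\alpha_1\to\dots\to\alpha_k\to0$, whose steps are labeled by tests. The weight of a path that is not closed is likewise the product of its entries.

By Lemma 4.2(ii), (iii) and the first part of $\mathcal A_3$, every $\alpha$ has a path $\pi_\alpha$ from $0$ and a path $\pi_\alpha^*$ back to $0$, both of nonzero weight. Hence the law of $z$ determines the set $\Lambda=\{\lambda^\alpha\}$. By $\mathcal A_2$, the eigenvalues are exactly those elements of $\Lambda\setminus\{1\}$ that are not products of two elements of $\Lambda\setminus\{1\}$. Thus $\tilde d=d$ and, after relabeling, $\tilde\lambda=\lambda$. Every closed path from $0$ then has the same weight in both models.

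Let $\omega_\alpha$ be the weight of $\pi_\alpha$ in the second model divided by its weight in the first. Use empty paths for $\alpha=0$, so that $\omega_0=1$. Following $\pi_\alpha$ by $\pi^*_\alpha$ shows that $\omega_\alpha\neq0$ and that the corresponding ratio for $\pi_\alpha^*$ is $1/\omega_\alpha$. Now follow $\pi_\alpha$, one step $\alpha\to\beta$, and $\pi_\beta^*$. For every test we obtain

$$\tilde T_{\beta\alpha}\,\omega_\alpha=\omega_\beta\,T_{\beta\alpha}. \tag{9}$$

Multiplying each eigenvector $\tilde v_a$ by $t_a\ne0$ multiplies $\tilde T_{\beta\alpha}$ by $t^{\alpha-\beta}$ and $\omega_\alpha$ by $t^{-\alpha}$. We may therefore assume that $\omega_{1_a}=1$ for all $a$. Equations (6) and (9) now give

$$\tilde c_{ia}\,\tilde r_0'(0)=c_{ia}\,r_0'(0)\qquad\text{for all }a.$$

By Lemma 4.2(i), some test has $r_0'(0)\ne0$. Hence $\tilde c_i=D_ic_i$ with $D_i$ real and nonzero. Replace $\tilde y_i$ by $\tilde y_i/D_i$ and $\tilde b(y)$ by $\tilde b(D_iy)$. This leaves $\tilde T$ unchanged, and from now on $\tilde c_i=c_i$.

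### 4.2 Calibration of the remaining factors

The factors $\omega_\alpha$ with $|\alpha|\ge2$ are still unknown. They cannot be removed by rescaling the latent variables.

**Lemma 4.3** *We have $\omega_\alpha=1$ for all $\alpha$. Hence $\tilde T=T$ for every test.*

*Proof.* Let $\ell(\xi)$ be a linear form with $\ell(c_i)=0$. Then $(c_i\cdot\nabla)\ell=0$, so (4) gives, for channel $i$ in both models,

$$T(\ell F)=\ell\,TF. \tag{10}$$

Taking $\ell=\xi_a$, we obtain in particular

$$T_{\gamma+1_a,\alpha+1_a}=T_{\gamma\alpha}\qquad(a\notin J_i). \tag{11}$$

Suppose that $\omega_\alpha=1$ for $|\alpha|\le n$, where $n\ge1$. By (9), the entries of $T$ and $\tilde T$ agree when both indices have degree at most $n$. Let $|\beta|=n+1$.

*Case 1: for some $i$, the support of $\beta$ contains both some $a\notin J_i$ and some $a'\in J_i$.* By Lemma 4.2(ii), choose a test of channel $i$ with $T_{\beta-1_{a'},\beta}\neq0$. By (11), in each model this entry equals the entry in position $(\beta-1_{a'}-1_a,\ \beta-1_a)$. It is therefore the same in both models, and (9) gives $\omega_\beta=1$.

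*Case 2: $\beta$ is supported in some $J_i$ with $|J_i|\ge2$.* For every $\gamma$ of degree $n+1$ supported in $J_i$, (6) and (9) give

$$\omega_\gamma\,\tilde r_0^{(n+1)}(0)=r_0^{(n+1)}(0).$$

The right side is nonzero for some test, by Lemma 4.2(i). So all these $\omega_\gamma$ are equal, and it suffices to show that one of them is $1$.

Choose a nonzero linear form $\ell$ in the variables indexed by $J_i$, with $\ell(c_i)=0$. We have $\sum_{a\in J_i}c_{ia}\mathbb E[y_ix_a]=\mathbb Ey_i^2>0$. Lemma 4.2(iii) therefore provides a test for which

$$p(\xi)=\sum_aT_{1_a,0}\,\xi_a$$

has a nonzero coefficient indexed by $J_i$. The form $p$ is the same in both models. By (10), the parts of degree $n+1$ of $T(\ell^n)$ and $\tilde T(\ell^n)$ both equal $\ell^np$. By (9) and the induction hypothesis, their coefficients at $\xi^\gamma$ differ by the factor $\omega_\gamma$. Hence $\omega_\gamma=1$ for every monomial $\xi^\gamma$ of $\ell^np$. Setting the variables outside $J_i$ to zero leaves a nonzero polynomial, so one such $\gamma$ is supported in $J_i$.

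*Case 3: neither case applies.* Take $a$ in the support of $\beta$ and any $i$ with $a\in J_i$. Then $\beta$ is supported in $J_i$, and $J_i=\{a\}$. Thus $\beta=(n+1)1_a$, and $\mathcal A_3$ provides $j$ with $a\notin J_j$ and $\mathbb E[y_jx_a]\neq0$. Choose a test of channel $j$ with $T_{1_a,0}\ne0$. Repeated use of (11) gives

$$T_{\beta,\beta-1_a}=T_{1_a,0}=\tilde T_{1_a,0}=\tilde T_{\beta,\beta-1_a}.$$

By (9), $\omega_\beta=1$. ∎

### 4.3 Recovery of the latent law and the channels

*Proof of Theorem 3.1.* Fix a test of channel $i$ and some $a\in J_i$. By (4), $T\xi_a^k$ equals $c_{ia}^kR_k$ plus terms involving only $R_0,\dots,R_{k-1}$. Lemma 4.3 and induction give $\tilde R_k=R_k$ for all $k$. By analyticity,

$$\tilde r_\beta(s)=r_\beta(s)\qquad\text{for all }\beta\text{ and all }s\in\mathbb R. \tag{12}$$

Using (12) twice and Fubini's theorem once,

$$\int r_\beta(s+y)\,\tilde\nu_0(dy)=\int\tilde r_\beta(s+y)\,\tilde\nu_0(dy)=\int\tilde r_0(s+y)\,\tilde\nu_\beta(dy)=\int r_0(s+y)\,\tilde\nu_\beta(dy).$$

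Thus (W) applies to $b$ and the measure $\nu_\beta*\tilde\nu_0-\nu_0*\tilde\nu_\beta$. This measure does not depend on the test, and its transform is analytic. Since the channel is informative,

$$\hat\nu_\beta(w)\,\hat{\tilde\nu}_0(w)=\hat\nu_0(w)\,\hat{\tilde\nu}_\beta(w)\qquad(w\in\mathbb R). \tag{13}$$

For $\beta\neq0$ we have $\mathbb EQ_\beta=0$. Differentiating (13) at zero therefore gives $\mathbb E[y_iQ_\beta]=\mathbb E[\tilde y_i\tilde Q_\beta]$. These numbers are the Taylor coefficients of $\mathbb E[y_ie^{\xi\cdot x}]/\mathbb Ee^{\xi\cdot x}$. Hence all joint cumulants $\operatorname{cum}(y_i,x_{a_1},\dots,x_{a_p})$ agree in the two models.

For $t\ge0$, the variable $y_{j,t}$ equals $\sum_ac_{ja}\lambda_a^tx_{a,0}$ plus a function of $e_1,\dots,e_t$, which are independent of $X_0$. So, for $t_1,\dots,t_p\ge0$,

$$\operatorname{cum}(y_{i,0},y_{j_1,t_1},\dots,y_{j_p,t_p})=\sum_{a_1,\dots,a_p}\Big(\prod_{l=1}^pc_{j_la_l}\lambda_{a_l}^{t_l}\Big)\operatorname{cum}(y_i,x_{a_1},\dots,x_{a_p}).$$

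By stationarity, all joint cumulants of the centered processes $y$ and $\tilde y$ agree. Both have exponential moments, so their laws agree.

It follows from (13) that $\tilde\nu_\beta=\nu_\beta$. By (12) and (W), every $\hat\nu_\beta$ vanishes on the spectrum of $b-\tilde b$. Suppose that $w$ is a common zero of all the $\hat\nu_\beta$. Then $\mathbb E e^{\mathrm iwy_i+\theta\cdot X}=0$ for small $\theta$, and by analytic continuation for all imaginary $\theta$. Choosing $\theta\cdot X=-\mathrm iwy_i$ gives a contradiction. The spectrum is therefore empty, and $b=\tilde b$ almost everywhere. Undoing the rescaling by $D$ completes the proof. ∎

### 4.4 Recovery of $A_0$ and $B_\tau$

*Proof of Theorem 3.2.* We first verify $\mathcal A_3$. The vector $X_t-\Phi^LX_{t-L}$ is an invertible linear image of $(\epsilon_t,\dots,\epsilon_{t-L+1})$, so $X_t$ has a nonsingular covariance. The eigenvectors of the companion matrix have the form

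$$v_a=(c_{\cdot a},\ \lambda_a^{-1}c_{\cdot a},\ \dots,\ \lambda_a^{1-L}c_{\cdot a}).$$

Thus every $a$ lies in some $J_i$. Also, $\mathbb E[x_{a,t}y_{j,t-l}]=\lambda_a^l\,\mathbb E[x_ay_j]$ for $l\ge0$. If $\mathbb E[x_ay_j]$ vanished for all $j$, the nonzero linear form $x_a$ would be uncorrelated with $X$, which is impossible. This proves the first part.

Suppose that the second part fails for $a$, and take $i$ with $J_i=\{a\}$. If $L\ge2$, the distinct coordinates $y_{i,t}$ and $y_{i,t-1}$ of $X_t$ would both be multiples of $x_{a,t}$. So $L=1$. For the same reason, $a\notin J_j$ for $j\ne i$. The $i$th unit vector is then both a left and a right eigenvector of $\Phi$. Moreover, $\mathbb E[y_iy_j]=0$ for $j\neq i$. Hence every autocovariance $\Phi^n\operatorname{Cov}(y)$ has zero off-diagonal entries in row and column $i$, contrary to regularity.

Theorem 3.1 now gives $\tilde L=L$, and after rescaling we may assume that $y$ and $\tilde y$ have the same law. Regression on the last $L$ values determines the matrices $(I-A_0)^{-1}B_\tau$ and the law of the residual $(I-A_0)^{-1}\epsilon_t$.

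We finish with the identifiability theorem for linear non-Gaussian acyclic models (LiNGAM) [3, 16]. It states that the law of $(I-A_0)^{-1}\epsilon$ determines $A_0$, among models in which $A_0$ is acyclic and $\epsilon$ has independent components of finite positive variance, at most one of them Gaussian. This determines $A_0$, and then $B_\tau$ and the law of $\epsilon_t$. ∎

Algorithm 1 summarizes the argument. Its input is the exact law of the observations.

**Algorithm 1** Identification through unknown channels

1. Expand the moments (7) in the gaps to obtain the eigenvalues and the weights (8).
2. Recover the matrices $T$ up to the factors $\omega_\alpha$, and read off the loadings from (6).
3. Determine the factors, degree by degree, from (10).
4. Continue the functions $r_\beta$ analytically and find the latent law compatible with them.
5. Regress $y_t$ on its past and apply LiNGAM to the residual.

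### 4.5 Learning from one trajectory

**Theorem 4.1** *Let a standard Borel space parametrize models that are regular for the same tests, so that the graph and the law of $z$ are measurable functions of the parameter. Take any prior on this space. For prior-almost every model, the posterior probability of the true graph given $z_1,\dots,z_n$ tends to one almost surely.*

*Proof.* We follow Doob's argument [4]. The process $z$ is a stationary function of an i.i.d. sequence, so it is ergodic. Its law is therefore almost surely a measurable function of its trajectory. By Theorem 3.2, the sets of laws belonging to different graphs are disjoint. They are countably many analytic sets, so they are contained in disjoint Borel sets by Lusin's separation theorem [13]. Hence the graph is almost surely a measurable function of the trajectory. Martingale convergence gives the claim. ∎

By Proposition 3.1, continuous priors take care of the two genericity conditions. Non-resonance holds almost surely if the graphs contain all self-lags and the coefficients have a density given the graph. Faithfulness holds almost surely if the means have non-atomic laws and are independent of the other parameters.

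## 5 Examples

### 5.1 Observation mechanisms covered

**Variances on an unknown scale.** Let $z_{i,t}=u_{i,t}\sigma_i(y_{i,t})$, where $\sigma_i$ is an unknown positive, measurable, injective function. Suppose that the characteristic function of $\log|u_{i,t}|$ is nonzero on a dense set, as for Gaussian or Student noise. Then Proposition 3.1(5) applies, and no condition on the means is needed. The innovations may be logistic, finite Gaussian mixtures, or any laws with an exponential moment convolved with a Gaussian of arbitrarily small variance.

**The scale-mixture model of [2].** Take the tests $\cos(\theta\log|z|)$ and $\sin(\theta\log|z|)$. The responses are trigonometric, and their complex span contains $e^{\mathrm i\theta y}$ for all small $\theta$. Since the entries of $T(e^{\mathrm i\theta\cdot})$ are analytic in $\theta$, both $\mathcal A_4$(b) and $\mathcal A_5$ hold whenever $u_{i,t}\neq0$ almost surely.

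**Binary and ordinal records.** Let $\mathbb P(z_{i,t}=1\mid y_{i,t}=y)$ be any nonconstant monotone function, for example a threshold. Under $\mathcal A_4$(a), assumption $\mathcal A_5$ holds for all but countably many means. Ordinal probit and logit channels satisfy $\mathcal A_4$(b), so for them the innovations may even be discrete.

### 5.2 Cases in which identifiability fails

**No memory.** Let $y_1=\epsilon_1$ and $y_2=ay_1+\epsilon_2$ be i.i.d. over time, with logistic innovations, and threshold both variables. For each $a$, choose the thresholds to give prescribed marginal probabilities. As $a$ runs through $\mathbb R$, the probability $\mathbb P(z_1=z_2=1)$ varies continuously and approaches both Fréchet bounds. Every positive $2\times2$ table is thus compatible with $y_1\to y_2$, allowing $a=0$, and by symmetry with $y_2\to y_1$.

**No analyticity.** Let the innovations have symmetric $C^\infty$ densities supported on $\{0.9\le|\epsilon|\le1.1\}$, and put

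$$y_{1,t}=\tfrac17y_{1,t-1}+\epsilon_{1,t},\qquad y_{2,t}=y_{1,t}+\tfrac1{11}y_{2,t-1}+\tfrac1{10}\epsilon_{2,t}.$$

Then $|y_{1,t}|<1.29$ and $|y_{2,t}|<1.54$. It follows that both variables have the sign of $\epsilon_{1,t}$ and exceed $0.4$ in absolute value. All thresholds in $(-0.4,0.4)$ give $z_{1,t}=z_{2,t}$. Exchanging the labels reverses the edge without changing the law of $z$. Infinitely differentiable densities are therefore not enough, even for generic means.

## 6 Conclusion

Among regular models, the causal relations between variances are determined without knowledge of the scale on which they act or of the way they are recorded. Temporal dependence identifies the latent law through the channels, and non-Gaussianity then orients the contemporaneous edges.

The result has limits. Both competing models must satisfy the assumptions. Resonant roots, unfaithful channels, innovations without exponential moments and an isolated first-order autoregression are not covered. In particular, we do not recover every case of the theorem in [2], which assumes the logarithmic scale but needs neither non-resonance nor exponential moments. Our proof uses arbitrarily long lags and analytic continuation, and it gives no rate of convergence.

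## Appendix A: Proof of Lemma 4.1

Let $\partial_a=v_a\cdot\nabla_X$. The generating function of the $Q_\beta$ gives $\partial_aQ_\beta=Q_{\beta-1_a}$, where a term with a negative index is zero. It also gives $\mathbb EQ_\beta=0$ for $\beta\neq0$. Hence $\mathbb E\,\partial^\alpha Q_\beta$ is $1$ if $\alpha=\beta$ and $0$ otherwise. The $Q_\beta$ with $|\beta|<N$ span the polynomials of degree below $N$, so these polynomials are fixed by

$$\Pi f=\sum_{|\alpha|<N}(\mathbb E\,\partial^\alpha f)\,Q_\alpha .$$

*Step 1: smooth functions.* Let $\mathcal G$ be the class of smooth functions whose derivatives of every order grow at most polynomially. For $f\in\mathcal G$, put $f_n=P^nf$. Then $\partial^\alpha f_n=\lambda^{n\alpha}P^n\partial^\alpha f$. The moments of $\sum_{l<n}\Phi^le_l$ are bounded in $n$, so the derivatives of $f_n$ of order $N$ are at most $K\rho^{nN}(1+|X|)^K$.

Let $t_n$ be the Taylor polynomial of $f_n$ at zero of degree $N-1$. With a larger $K$, the same bound holds for $f_n-t_n$ and its derivatives of order below $N$. It therefore holds for

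$$(f_n-t_n)-\Pi(f_n-t_n)=f_n-\Pi f_n=P^nf-\sum_{|\alpha|<N}\lambda^{n\alpha}(\mathbb E\,\partial^\alpha f)\,Q_\alpha. \tag{14}$$

*Step 2: regularity.* Under $\mathcal A_4$(b), Cauchy's estimates show that $r_\beta$ is analytic and that $bQ_\beta\in\mathcal G$. Put $k=0$ in this case.

Under $\mathcal A_4$(a), the characteristic functions of $\sum_{l<k}\Phi^le_l$ and of $X$ decay exponentially and have bounded derivatives of all orders. All their derivatives then decay exponentially. To see this, apply repeatedly, with exponentially small $\eta$, the inequality

$$|\varphi'(t)|\le\frac2\eta\sup_{|s-t|\le\eta}|\varphi(s)|+\eta\sup|\varphi''|.$$

The $k$-step innovation therefore has a Schwartz density, so $P^k(bQ_\beta)\in\mathcal G$.

Each $\hat\nu_\beta$ is a finite combination of derivatives of the characteristic function of $X$, restricted to a line. So $\nu_\beta$ has a Schwartz density $p_\beta$, and $\hat\nu_\beta$ and $\hat\nu_\beta'$ decay exponentially. By the Cauchy–Schwarz inequality and Plancherel's theorem,

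$$\|p_\beta^{(n)}\|_1\le K\big(\|w^n\hat\nu_\beta\|_2+\|(w^n\hat\nu_\beta)'\|_2\big)\le K_1^{n+1}n!.$$

Hence $|r_\beta^{(n)}|\le\|b\|_\infty K_1^{n+1}n!$, and $r_\beta$ is analytic.

*Step 3: the coefficients.* For $h=\sum_ah_av_a\in\mathbb R^d$, the generating function gives

$$\mathbb E\,(bQ_\beta)(X+h)=\sum_{\gamma\le\beta} r_{\beta-\gamma}\Big(\sum_ac_{ia}h_a\Big)\frac{h^\gamma}{\gamma!}.$$

The derivative $\partial^\alpha$ of this function at $h=0$ is

$$\sum_{\gamma\le\alpha}\binom\alpha\gamma c_i^{\alpha-\gamma}\,r_{\beta-\gamma}^{(|\alpha-\gamma|)}(0)=T_{\beta\alpha}, \tag{15}$$

where the equality follows by expanding (4). For $f=P^k(bQ_\beta)$ we have $\mathbb Ef(X+h)=\mathbb E(bQ_\beta)(X+\Phi^kh)$. Thus $\mathbb E\,\partial^\alpha f=\lambda^{k\alpha}T_{\beta\alpha}$. The bound on (14), applied to $P^{n-k}f$, proves (5). ∎

## Appendix B: Proof of Proposition 3.1

(1) Fix $\alpha\neq\alpha'$. The product of $\lambda^\alpha-\lambda^{\alpha'}$ over all orderings of the eigenvalues is symmetric in them, so it is a polynomial in the entries of $\Phi$. Since $A_0$ is nilpotent, it is also a polynomial in the coefficients of (2). It is nonzero when only self-lags are present and the eigenvalues are reciprocals of distinct primes. Its zero set is therefore null. Take the union over all pairs $\alpha\ne\alpha'$.

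(2) The $L$-step innovation is an invertible linear image of $L$ consecutive vectors $\epsilon_t$.

(3) Suppose that the spectrum of such a response $b$ has no finite accumulation point. Let $\psi$ be a Schwartz function with compactly supported transform. Then $b*\psi$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It has a limit at $+\infty$, so it is constant. Hence the spectrum of $b$ is contained in $\{0\}$, and $b$ is almost everywhere constant, a contradiction.

(4) Fix $\alpha,\beta$ such that $t(w)=T_{\beta\alpha}(e^{\mathrm iw\cdot})$ is not identically zero. The function $t$ is analytic, so some response $b$ has a point of its spectrum at which $t\neq0$. Adding $s$ to $\mu_i$ replaces the argument $0$ in (15) by $s$, which gives an analytic function of $s$. Its convolution with the standard Gaussian density is $\int b(s+y)f(y)\,dy$, where $f$ is integrable and $\hat f(w)=t(w)e^{-w^2/2}$. By (W), the analytic function is not identically zero, so it has countably many zeros. Take the union over $\alpha,\beta$.

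(5) The responses include the constant $1$. If an integrable function is orthogonal to all responses, its real and imaginary parts are multiples of differences of two densities with the same output law. The function is therefore zero.

If the channel were not informative, a nonzero Schwartz function whose transform has compact support away from all the spectra would contradict this. Finally, by (15) and Step 2, $T_{\beta\alpha}(b)=\int bp$ for a Schwartz function $p$ that does not depend on $b$. If this entry vanishes for all responses, then $p=0$. This proves faithfulness. ∎
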